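# Rearranging the Stream in Renewable Learning for Multiplicative Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full-data estimator does not depend on the order of the observations, but its online substitute may. In this article, we ask which limits the renewable least product relative error estimator can reach when a correctly specified i.i.d. sample is rearranged, with no observation altered or removed. If the design is saturated, every arrangement gives the true parameter. With bounded log-errors and $B$ equal batches, the worst-case distance from the full-data estimator then has exact order $\log B/B$. For errors of full support, this case and least squares are, up to rescaling, the only ones in which a smooth convex criterion has an order-free renewable limit. If one covariate is continuous, the opposite extreme occurs: every vector in $\mathbb R^p$ is a limit, and it suffices to move a vanishing fraction of the sample to the front of the stream.

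## 1 Introduction

Data that arrive in batches often cannot be kept, so an estimator has to be updated from the newest batch and a short summary of the past. Many such methods are available. For example, Schifano et al. (2016) studied cumulative estimating equations. Luo and Song (2020) introduced renewable estimation, whose summary is the current estimate and an accumulated Hessian. Lee, Choi and Chae (2025) proved an online Bernstein–von Mises theorem. Gao et al. (2026) removed a restriction on the number of batches for the renewable lasso. Cao and Wang (2026) treated batches drawn from an abnormal distribution. In these analyses, the position of an observation in the stream is not chosen by looking at its value. In practice it may be, since records get sorted, delayed or prioritized.

Order itself has been studied for other learners. Shumailov et al. (2021) showed that reordering clean data can manipulate stochastic gradient descent, and Zhu (2018) described attacks on sequential learners as control problems. The closest work is that of Lee and Toner (2026), who proved that exact order invariance of a preconditioned gradient learner forces a loss of exponential-family form. Their learners store only a point estimate and a count. This excludes the renewable estimator, and they leave the size of the order effect open.

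For positive responses, Chen et al. (2016) proposed the least product relative error (LPRE) criterion, and Wang, Zhang and Sun (2022) developed its renewable version for i.i.d. batches. We ask for that estimator the question that Riemann asked for series: *which limits can be obtained by rearrangement?* To our knowledge, this has not been determined for any renewable estimator with a non-quadratic loss. Our answer has three parts. First, in a saturated design the renewable LPRE estimator tracks the full-data estimator under every arrangement, and we find the exact worst-case rate. Second, this property characterizes LPRE among non-quadratic criteria, and it characterizes saturated designs. Third, with one continuous covariate, rearranging a vanishing fraction of the sample produces any prescribed limit.

Section 2 fixes the model and notation. Section 3 describes the estimator and the arrangements used in the proofs. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses what remains open. The proofs are collected in the Appendix.

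## 2 Model and Notations

We consider the model
$$Y_i=\exp(\beta_0^TX_i)\,\epsilon_i,\qquad i=1,\dots,N,$$
where the first component of $X_i\in\mathbb R^p$ is 1. Put $Z_i=\log\epsilon_i$. For a convex function $\rho$, let
$$\ell_i(\beta)=\rho(\log Y_i-\beta^TX_i),$$
and let $\hat\beta_N$ minimize $\sum_i\ell_i$. Since $Ye^{-\beta^TX}+Y^{-1}e^{\beta^TX}=2\cosh(\log Y-\beta^TX)$, the LPRE criterion corresponds to $\rho=\cosh$. We write $\ell$ for the loss of a generic observation $(X,Z)$, and $L=\mathbb E\,\ell$.

The batch sizes $n_1,\dots,n_B$ are nonrandom, may depend on $N$, and sum to $N$. Let $n=\max_bn_b$. An *arrangement* is a partition of the sample into batches $\mathcal D_1,\dots,\mathcal D_B$ of these sizes. It may depend on the data, on their law and on auxiliary randomization. It has no effect on $\hat\beta_N$.

The design is *saturated* if the support of $X$ consists of $p$ linearly independent points $x_1,\dots,x_p$. Group comparisons and factorial models with all interactions are of this type.

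## 3 Methods

### 3.1 Renewable Estimation

Starting from $H_0=0$, the renewable estimator $\tilde\beta_b$ minimizes
$$\tfrac12(\beta-\tilde\beta_{b-1})^TH_{b-1}(\beta-\tilde\beta_{b-1})+\sum_{i\in\mathcal D_b}\ell_i(\beta),$$
and the Hessian is then updated. Thus
$$H_{b-1}(\tilde\beta_b-\tilde\beta_{b-1})=-\sum_{i\in\mathcal D_b}\nabla\ell_i(\tilde\beta_b),\qquad H_b=H_{b-1}+\sum_{i\in\mathcal D_b}\nabla^2\ell_i(\tilde\beta_b).\tag{3.1}$$
For $\rho=\cosh$ this is equation (3.4) of Wang et al. (2022). If the covariates seen so far do not span $\mathbb R^p$, any minimizer may be taken, because the choice changes neither $H_b$ nor $H_b\tilde\beta_b$. The estimated variance is
$$\tilde V_B=H_B^{-1}\Big\{\sum_b\sum_{i\in\mathcal D_b}\nabla\ell_i(\tilde\beta_b)\nabla\ell_i(\tilde\beta_b)^T\Big\}H_B^{-1}.$$

Our object of study is the set of attainable limits,
$$\mathcal R=\{\beta^*:\ \tilde\beta_B\to\beta^*\text{ in probability for some sequence of arrangements}\}.$$

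### 3.2 Arrangements by Arrival Times

Write $\xi=(x,z)$. A *profile* is a bounded measurable function $q(t,\xi)\ge0$, $0\le t\le T$, with two properties:

- $\int_0^Tq(t,\xi)\,dt=1$ for every $\xi$;
- on some initial interval $[0,t_0]$, $q$ does not depend on $t$ and $q\ge1/2$.

Independently for each $i$, give observation $i$ an arrival time $T_i$ with density $q(\cdot,\xi_i)$. Sorting by arrival time and cutting into batches defines an arrangement.

Let $L_t=\mathbb E\{q(t,\xi)\ell\}$. The *flow* of the profile starts at time $t_0$ from $\beta(t_0)=\arg\min L_0$ and $H(t_0)=t_0\nabla^2L_0(\beta(t_0))$, and it solves
$$\dot\beta=-H^{-1}\nabla L_t(\beta),\qquad \dot H=\nabla^2L_t(\beta).\tag{3.2}$$
Lemma 2 shows that $\beta(T)\in\mathcal R$ whenever the flow exists up to time $T$. This is an instance of the differential equation method of Ljung (1977).

## 4 Theoretical Properties

We use the following conditions.

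**(C.1)** The pairs $(X_i,Z_i)$ are i.i.d., and $Z$ is non-degenerate and independent of $X$. The matrix $\Sigma=\mathbb EXX^T$ is positive definite, and $\mathbb E\exp(c_1\|X\|^2)<\infty$ for some $c_1>0$.

**(C.2)** $\rho\in C^4$, $\rho''>0$ and $\mathbb E\rho'(Z)=0$. For every $R$, the variable
$$M_R=\max_{0\le j\le4}\ \sup_{\|\beta\|\le R}|\rho^{(j)}(Z-\beta^TX)|\,\|X\|^j$$
is integrable.

**(C.3)** $n_1\to\infty$ and $n/N\to0$.

**(C.4)** One covariate has a Lebesgue density conditionally on the others.

For LPRE, given (C.1), condition (C.2) says only that $\mathbb E\epsilon=\mathbb E\epsilon^{-1}<\infty$. Condition (C.3) allows single observations after a warm start. It also allows equal batches whose number grows arbitrarily slowly.

We begin with the positive result. Let $\Gamma_N$ be the maximum of $\|\tilde\beta_B-\hat\beta_N\|$ over all arrangements.

**Theorem 1.** *Let $\rho=\cosh$, and let the design be saturated.*

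*(i) Consider any data set with $N_j\ge1$ observations at $x_j$, whose log-responses lie in an interval of length $R_j$. Every arrangement satisfies*
$$|x_j^T(\tilde\beta_B-\hat\beta_N)|\le\frac{\sinh^3R_j}{2}\cdot\frac n{N_j}\Big(1+\log^+\frac{N_j}n\Big).$$

*(ii) If (C.1) and (C.2) hold and $n/N\to0$, then $\Gamma_N\to0$ in probability.*

*(iii) If, in addition, $Z$ is bounded and the batches have equal size, then there are constants $c,C>0$ such that, with probability tending to one,*
$$c\,\frac{\log B}B\le\Gamma_N\le C\,\frac{\log B}B .$$

In the setting of (iii), $\Gamma_N=o_p(N^{-1/2})$ holds if and only if $n\log N=o(\sqrt N)$. So the limit law of $\hat\beta_N$ is inherited by every arrangement when the batches are *small*. By contrast, the theory of Schifano et al. (2016) requires large batches.

The next theorem shows that neither the loss nor the design in Theorem 1 can be changed.

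**Theorem 2.** *Assume (C.1)–(C.3). If $\mathcal R=\{\beta_0\}$, then $\rho'''=c\rho'$ on the support of $Z$ for some constant $c$, and either $c=0$ or the design is saturated. Consequently:*

*(i) For LPRE, $\mathcal R=\{\beta_0\}$ if and only if the design is saturated.*

*(ii) If $Z$ has support $\mathbb R$, then $\mathcal R=\{\beta_0\}$ if and only if either $\rho$ is quadratic, or the design is saturated and $\rho(z)=A\cosh\{\lambda(z-z_0)\}+A'$ for some constants.*

In the one-sample problem, the equation $\rho'''=c\rho'$ makes the third derivative of the criterion vanish at its minimizer. The same property underlies the parametrization of Anscombe (1964).

Our main result determines $\mathcal R$ when a continuous covariate is present.

**Theorem 3.** *Let $\rho=\cosh$, and assume (C.1)–(C.4). Then $\mathcal R=\mathbb R^p$. More precisely, for every $\beta^*\in\mathbb R^p$ one can move $o_p(N)$ observations to the front of the stream, leaving the others in their original order, so that*
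$$\tilde\beta_B\stackrel{P}{\longrightarrow}\beta^*\qquad\text{and}\qquad\tilde V_B\stackrel{P}{\longrightarrow}0 .$$

The reported confidence intervals therefore shrink to the prescribed value. This does not conflict with results for i.i.d. batches, because the selection uses the responses.

The mechanism is as follows. Observations close to a hyperplane act as a lever, which moves the estimate a distance $D$ using a share of the sample that is polynomially small in $D$. At that distance the Hessian of the LPRE loss is exponentially large. The remaining data then inflate $H_b$ so quickly that they cannot bring the estimate back.

## 5 Examples

**Group comparisons.** Take a saturated design with log-normal errors. Then $R_j=O_p(\sqrt{\log N})$, so $\sinh^3R_j=N^{o_p(1)}$. If $n\le N^{1/2-\delta}$ for some $\delta>0$, Theorem 1(i) gives $\Gamma_N=o_p(N^{-1/2})$. The data may even arrive sorted by response.

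**Advancing observations.** Cases 1 and 2 in the simulations of Wang et al. (2022) have normal and normal-mixture covariates. With either of their two error laws, these cases satisfy (C.1), (C.2) and (C.4). By Theorem 3, every coefficient can be given any limit.

**Postponing observations.** Delay is much less harmful. Suppose that an observation is sent to the end of the stream with probability $s\varphi(X,Z)$, where $0\le\varphi\le1$. Put
$$f(x)=\mathbb E\{\varphi(x,Z)\sinh Z\}/\mathbb E\cosh Z,$$
and let $\bar f$ be the least squares projection of $f$ on the linear functions of $X$. By (A.7) below, as $s\to0$ the limit of the renewable LPRE estimator is
$$\beta_0+\frac{s^3}3\,\Sigma^{-1}\mathbb E\big[\{f(X)-\bar f(X)\}\bar f(X)^2X\big]+o(s^3).$$
For a criterion with $\mathbb E\rho'''(Z)\neq0$, (A.6) shows that the effect can have order $s^2$ instead.

## 6 Concluding Remarks

We showed that the renewable LPRE estimator is insensitive to order exactly in saturated designs, and that one continuous covariate lets the order dictate its limit. Theorem 3 is asymptotic. Its construction is adversarial and uses the law of the data, and we make no claim about the sample size at which it takes effect. When the order cannot be trusted, additive summaries such as those of Huggins, Adams and Broderick (2017) avoid the problem by construction.

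Two questions remain. First, for a finite design that is not saturated we know that $\mathcal R\ne\{\beta_0\}$, but we have not determined $\mathcal R$. Second, (C.1) excludes $t$ and exponential covariates, for which the population loss is not finite everywhere.

## Appendix

All estimators are equivariant, so we take $\beta_0=0$ and $\log Y_i=Z_i$. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $\rho=\cosh$ and $p=1$. Write $m_k=\tilde\beta_k$, $h_k=H_k$, $m_0=m_1$ and $\Delta_k=m_k-m_{k-1}$. For both choices of sign,*
$$\sum_{l\le k}\sum_{i\in\mathcal D_l}e^{\pm Z_i}=h_ke^{\pm m_k}+\sum_{l\le k}h_{l-1}\Delta_l^2\int_0^1(1-u)e^{\pm(m_l-u\Delta_l)}du.\tag{A.1}$$

**Proof.** Equation (3.1) reads
$$h_{l-1}\Delta_l=\sum_{\mathcal D_l}\sinh(Z_i-m_l),\qquad h_l-h_{l-1}=\sum_{\mathcal D_l}\cosh(Z_i-m_l).$$
Add or subtract these, and multiply by $e^{\pm m_l}$. This gives
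$$\sum_{\mathcal D_l}e^{\pm Z_i}=h_le^{\pm m_l}-h_{l-1}e^{\pm m_{l-1}}+h_{l-1}e^{\pm m_l}(e^{\mp\Delta_l}-1\pm\Delta_l).$$
Apply Taylor's formula to the last bracket and sum over $l$. ∎

**Proof of Theorem 1.** In the coordinates $x_j^T\beta$, the recursion splits into $p$ intercept-only recursions. Fix $j$, and keep only the observations at $x_j$. Let $\nu_1,\dots,\nu_K\le n$ be the sizes of the nonempty batches, and put $\bar\nu_k=\nu_1+\dots+\nu_k$. Note that $h_k\ge\bar\nu_k$.

The full-data estimate $\hat m$ satisfies $\hat he^{\pm\hat m}=\sum_ie^{\pm Z_i}$, where $\hat h=\sum_i\cosh(Z_i-\hat m)\ge N_j$. Multiply (A.1) at $k=K$ by $e^{\mp m_K}$, and subtract the two versions:
$$\hat h\sinh(\hat m-m_K)=\sum_kh_{k-1}\Delta_k^2\int_0^1(1-u)\sinh(m_k-u\Delta_k-m_K)\,du.\tag{A.2}$$
For $k\ge2$, the mean value theorem gives a point $\bar m_k$ between $m_{k-1}$ and $m_k$ such that
$$\sum_{\mathcal D_k}\sinh(Z_i-m_{k-1})=\Delta_k\Big\{h_{k-1}+\sum_{\mathcal D_k}\cosh(Z_i-\bar m_k)\Big\}.\tag{A.3}$$

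(i) By convexity and induction, every $m_k$ lies in the interval containing the $Z_i$. The braces in (A.3) are therefore between $\bar\nu_k$ and $\bar\nu_k\cosh R_j$. They also exceed $h_{k-1}$, so
$$h_{k-1}\Delta_k^2\le\nu_k^2\sinh^2R_j/\bar\nu_k.\tag{A.4}$$
Moreover,
$$\sum_k\nu_k^2/\bar\nu_k\le\int_0^{N_j}\min(1,n/u)\,du\le n\{1+\log^+(N_j/n)\}.$$
The integral in (A.2) is at most $\frac12\sinh R_j$ in absolute value, and (i) follows.

(ii) Let $N\psi_N(\delta)$ be the sum of the $\lfloor\delta N\rfloor$ largest values of $e^{|Z_i|}$. Since $\mathbb Ee^{|Z|}<\infty$, almost surely $\psi_N(1)\le C$ eventually, and $\lim_{\delta\to0}\limsup_N\psi_N(\delta)=0$.

Fix a small $\delta$, and let $k_0$ be the first index with $\bar\nu_k\ge\delta N$. For large $N$ we have $\bar\nu_{k_0}\le2\delta N$. All terms in (A.1) are nonnegative, so the remainder terms with $l\le k_0$ sum to at most $N\psi_N(2\delta)$.

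For $k\ge k_0$, (A.1) also gives $e^{|m_k|}\le C/\delta$. Hence, for $k>k_0$,
$$h_{k-1}|\Delta_k|\le (C/\delta)\sum_{\mathcal D_k}e^{|Z_i|},\qquad |\Delta_k|\le C\delta^{-2}\psi_N(n/N).$$
The remainder terms with $l>k_0$ thus sum to at most $C\delta^{-4}N\psi_N(n/N)=o(N)$.

As $\delta$ is arbitrary, $h_Ke^{\pm m_K}=\hat he^{\pm\hat m}+o(N)$ uniformly over arrangements. Both quantities $\hat he^{\pm\hat m}$ have exact order $N$, and taking their ratio proves (ii). The law of large numbers also gives $\hat m\to0$.

(iii) The upper bound follows from (i). For the lower bound, choose $a>0$ with $\mathbb P(Z\ge2a)>0$. Call an observation *high* if $Z\ge2a$ and *low* if $Z\le0$. For small $\delta$, with probability tending to one, there are at least $\delta N$ observations of each kind at $x_1$.

Fill the first $k_0=\lfloor\delta B\rfloor$ batches from these observations. Batch 1 is high. Batch $k\ge2$ is high if $m_{k-1}\le a$, and low otherwise. Fill the remaining batches arbitrarily.

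By (A.3), for $2\le k\le k_0$ we have $c/k\le|\Delta_k|\le C/k$, and $\Delta_k>0$ exactly when $m_{k-1}\le a$. Since $\sum1/k$ diverges, there is a constant $k_1$ such that $m_k\ge a/2$ for $k_1\le k\le k_0$. By (ii), $|m_K|\le a/4$ with probability tending to one.

The terms $k_1<k\le k_0$ in (A.2) then sum to at least $cn\log B$ for large $B$. By (A.4), the other terms sum to $O(n)$. Since $\hat h\le CN$, we obtain $\hat m-m_K\ge c\log B/B$. ∎

**Lemma 2.** *Assume (C.1)–(C.3), and let the flow of a profile exist on $[t_0,T]$. For the associated arrangement, $(\tilde\beta_B,H_B/N)\to(\beta(T),H(T))$ in probability. Moreover, with probability tending to one, all $\tilde\beta_b$ lie in a fixed ball.*

**Proof.** *The initial interval.* For this part, translate the parameter so that $\beta(t_0)=0$. The observations arriving by time $t_0$, listed in order of arrival, form an initial segment of an i.i.d. sequence under whose law $\nabla\ell(0)$ has mean zero.

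Let $w_i>0$ be the infimum of $\rho''$ at the residuals of observation $i$ over $\|\beta\|\le1$. By the strong law and $n_1\to\infty$, there are $c,C$ with the following property. For each $\varepsilon>0$, with probability tending to one, for all $m\ge n_1$,
$$\Big\|\sum_{i\le m}\nabla\ell_i(0)\Big\|\le\varepsilon m,\qquad\sum_{i\le m}w_iX_iX_i^T\succeq cmI,\qquad\sum_{i\le m}\sup_{\|\beta\|\le1}\|\nabla^3\ell_i(\beta)\|\le Cm.$$

Take $r<\min\{1,c/(2C)\}$ and $\varepsilon<cr/2$. Suppose that batch $b$ is complete by time $t_0$ and that $\|\tilde\beta_k\|\le r$ for all $k<b$. Put $m=n_1+\dots+n_b$. From (3.1),
$$H_{b-1}\tilde\beta_{b-1}=\sum_{k<b}\sum_{\mathcal D_k}\{\nabla^2\ell_i(\tilde\beta_k)\tilde\beta_k-\nabla\ell_i(\tilde\beta_k)\}.$$
By Taylor's formula, the right side is within $Cmr^2$ of $-\sum_{k<b}\sum_{\mathcal D_k}\nabla\ell_i(0)$.

Hence, for $\|\beta\|=r$, the inner product of $\beta$ with the gradient of the $b$th objective is at least $mr(cr-\varepsilon-Cr^2)>0$. By convexity, $\|\tilde\beta_b\|<r$. This argument includes $b=1$, so induction applies.

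Let $y_N(t)=(\tilde\beta_b,H_b/N)$, where $b$ is the last batch completed by time $t$. Since $r$ can be arbitrarily small and $n=o(N)$, we conclude that $y_N(t_0)\to(\beta(t_0),H(t_0))$ in probability.

*The remaining interval.* Choose $R>\sup_t\|\beta(t)\|$, and let $M_i$ be the value of $M_{R+1}$ for observation $i$. By the uniform law of large numbers, for $j=1,2$,
$$N^{-1}\sum_{T_i\le t}\nabla^j\ell_i(\beta)\to\int_0^t\nabla^jL_s(\beta)\,ds$$
uniformly over $t$ and $\|\beta\|\le R+1$. Likewise, $N^{-1}\sum_{T_i\le t}M_i$ converges uniformly to a Lipschitz function. Integrability and $n=o(N)$ give $\max_bN^{-1}\sum_{\mathcal D_b}M_i\to0$. Passing to subsequences, we may argue along a realization on which all these limits hold, together with that of $y_N(t_0)$.

Monotonicity of the gradient and (3.1) give
$$\|\tilde\beta_b-\tilde\beta_{b-1}\|\le\Big\|\sum_{\mathcal D_b}\nabla\ell_i(\tilde\beta_{b-1})\Big\|\Big/\lambda_{\min}(H_{b-1}),$$
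and $\lambda_{\min}(H_{b-1})\ge cN$ after time $t_0$. Stop $y_N$ when $\|\tilde\beta_b\|$ first exceeds $R$. The stopped path satisfies $\|y_N(t)-y_N(s)\|\le C|t-s|+o(1)$, so it has uniformly convergent subsequences.

Sum (3.1) over the batches completed in $(s,t]$, before stopping. Replacing the state in this sum by $y_N(s)$ causes an error of at most $C(t-s)^2+o(1)$. Refining a partition of the time interval shows that each limit solves the integral form of (3.2) until $\|\beta\|$ reaches $R$. The vector field is locally Lipschitz, so the limit is the given flow. That flow never reaches $R$, and hence no stopping occurs for large $N$. ∎

**Proof of Theorem 2.** Let $0\le\varphi(\xi)\le1$, and take $q=1-s\varphi$ on $[0,1]$ and $q=\varphi$ on $(1,1+s]$. Define
$$L^\varphi=\mathbb E(\varphi\ell),\qquad \mu_j=\mathbb E\rho^{(j)}(Z),\qquad J=\mu_2\Sigma,$$
$$d=d(\varphi)=J^{-1}\nabla L^\varphi(0)=-J^{-1}\mathbb E\{\varphi\rho'(Z)X\}.$$
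For $1\le t\le1+s$, put $u=1+s-t$ and $\Lambda_t=L-uL^\varphi$.

The implicit function theorem gives $\beta(1)=sd+O(s^2)$. For small $s$ the flow therefore exists, with $\dot\beta=-d+O(s)$ and $\beta(t)=ud+O(s^2)$.

Let $G(t)=\nabla\Lambda_t(\beta(t))$ and $\Omega(t)=\nabla^2\Lambda_t(\beta(t))-H(t)$. Both vanish at $t=1$. By (3.2), $\dot G=\Omega\dot\beta$ and $\dot\Omega=\nabla^3\Lambda_t(\beta(t))[\dot\beta]$. Therefore
$$\nabla L(\beta(1+s))=\int_1^{1+s}\!\!\int_1^t\nabla^3\Lambda_{t'}(\beta(t'))[\dot\beta(t'),\dot\beta(t)]\,dt'\,dt.\tag{A.5}$$
In this integral,
$$\nabla^3\Lambda_t(\beta(t))=\nabla^3L(0)+u\{\nabla^4L(0)[d]-\nabla^3L^\varphi(0)\}+o(s).$$
It follows that
$$\nabla L(\beta(1+s))=-\frac{s^2}2\,\mu_3\,\mathbb E\{(d^TX)^2X\}+O(s^3).\tag{A.6}$$
If $\mu_3=0$, then $\nabla^3L(0)=0$, and we obtain
$$\nabla L(\beta(1+s))=\frac{s^3}3\,\mathbb E\big[\{\mu_4\,d^TX+\varphi\rho'''(Z)\}(d^TX)^2X\big]+o(s^3).\tag{A.7}$$

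Suppose now that $\mathcal R=\{0\}$. By Lemma 2, the left side of (A.5) vanishes for all small $s$. For $\varphi=1\{\rho'(Z)>0\}$ we have $d\ne0$, so the intercept coordinate of (A.6) gives $\mu_3=0$. The intercept coordinate of (A.7) then gives
$$\mu_4\mathbb E(d^TX)^3+\mathbb E\{\varphi\rho'''(Z)(d^TX)^2\}=0,\qquad d=d(\varphi).$$
This is a polynomial identity in $\varphi$ on an open subset of $L^\infty$, so it holds for all bounded $\varphi$.

The components of $\rho'(Z)X$ are linearly independent, so $d(\varphi)$ takes every value in $\mathbb R^p$. Add to $\varphi$ any bounded $\varphi_0$ with $\mathbb E\{\varphi_0\rho'(Z)X\}=0$. This leaves $d$ unchanged, and hence $\mathbb E\{\varphi_0\rho'''(Z)(d^TX)^2\}=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Thus, for each $d$, there is a vector $e(d)$ with
$$\rho'''(Z)(d^TX)^2=\rho'(Z)\,e(d)^TX\quad\text{a.s.}$$

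Taking $d^TX=1$ and conditioning on $Z$ gives $\rho'''(Z)=c\rho'(Z)$ a.s. By continuity, this holds on the support of $Z$.

If $c\neq0$, independence shows that every $(d^TX)^2$ agrees with a linear function on the support of $X$. By polarization and induction, so does every polynomial. Polynomials interpolate arbitrary values on finite sets, so the support has at most $p$ points. As $\Sigma\succ0$, the design is saturated.

For $\rho=\cosh$ we have $c=1$, and Theorem 1(ii) gives the converse. This proves (i).

If $Z$ has full support, then $\rho'$ is a strictly increasing solution of $y''=cy$ with a zero $z_0$. It is therefore linear or a multiple of $\sinh\{\lambda(z-z_0)\}$. Conversely, for quadratic $\rho$ the recursion (3.1) reproduces $\hat\beta_N$ exactly. In the other case, Theorem 1(ii) applies to $\lambda(\log Y-z_0)$. This proves (ii). ∎

For the remaining proofs, let $\rho=\cosh$. Write $X=(W^T,U)^T$, where $U$ has conditional density $f(u\mid w)$ given $W$. Let $P_X$ and $P_W$ be the laws of $X$ and $W$.

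**Lemma 3.** *Assume (C.1) and (C.4). There is a basis $v_j=(-\gamma_j^T,1)^T$, $j=1,\dots,p$, of $\mathbb R^p$ with the following property. For each $j$ and all small $\eta$, there is a measure $\pi_j$ of mass at most one such that, with $S=v_j^Tx$:*

*(a) $\pi_j\le C\eta^{-1}P_X$, and $\pi_j$ is carried by $\{\|x\|\le C,\ |S|\le\eta\}$;*

*(b) $\pi_j$ is invariant under $(w,S)\mapsto(w,-S)$;*

*(c) $\int ww^Td\pi_j\succeq cI$ and $\int S^2d\pi_j\ge c\eta^2$.*

**Proof.** Let $\mathcal E_w=\{u:f(u\mid w)\ge1/K,\ \|(w,u)\|\le K\}$, and let $W_1,\dots,W_{p-1}$ be independent copies of $W$. For large $K$, with positive probability, these copies are linearly independent and all the Lebesgue measures $|\mathcal E_{W_i}|$ are positive.

Let $A_\gamma$ be the set of $w$ for which $\gamma^Tw$ is a Lebesgue density point of $\mathcal E_w$. Let $\mathcal I$ be the event that the $W_i$ are linearly independent. By the density theorem, Fubini's theorem and a linear change of variables,
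$$\int\mathbb P(\mathcal I,\ W_1,\dots,W_{p-1}\in A_\gamma)\,d\gamma=\mathbb E\Big[1_{\mathcal I}\,\frac{\prod_i|\mathcal E_{W_i}|}{|\det(W_1,\dots,W_{p-1})|}\Big]>0.$$
Hence $\mathbb E\{WW^T1(W\in A_\gamma)\}\succ0$ for all $\gamma$ in a set of positive measure in $\mathbb R^{p-1}$. This set contains affinely independent points $\gamma_1,\dots,\gamma_p$, and the corresponding $v_j$ form a basis.

Define
$$\pi_j(dw,dS)=\frac1{2\eta}\,1\{w\in A_{\gamma_j},\ |S|\le\eta,\ \gamma_j^Tw+S\in\mathcal E_w,\ \gamma_j^Tw-S\in\mathcal E_w\}\,P_W(dw)\,dS.$$
Properties (a) and (b) are immediate. As $\eta\to0$, dominated convergence gives
$$\int ww^Td\pi_j\to\mathbb E\{WW^T1(W\in A_{\gamma_j})\},\qquad \eta^{-2}\int S^2d\pi_j\to\mathbb P(W\in A_{\gamma_j})/3,$$
which proves (c). ∎

**Lemma 4.** *Assume (C.1) and (C.2). Let $\bar L=\mathbb E\{\bar q(\xi)\ell\}$ with $1/2\le\bar q\le1$. Run (3.2) with $L_t=\bar L$ from any state $(\beta(0),H(0))$ with $H(0)\succ0$. The solution exists for all $t\ge0$, and for $0\le t\le1$,*
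$$\bar L(\beta(t))^{-2}\le C\Big\{1+\frac{1+\|\beta(0)\|^4}{\lambda_{\min}(H(0))}\Big\}e^{-c\|\beta(0)\|},$$
*where $c$ and $C$ do not depend on $\bar q$.*

**Proof.** We have $L(\beta)=\mathbb E\cosh Z\cdot\mathbb E\cosh(\beta^TX)$. Jensen's inequality and (C.1) give
$$\tfrac14e^{c\|\beta\|}\le\bar L(\beta)\le Ce^{C\|\beta\|^2}.$$
The function $\log\bar L$ is convex, because $\bar L$ is a mixture of exponentials. Therefore
$$\|\nabla\log\bar L(\beta)\|\le\sup_{\|e\|=1}\log\bar L(\beta+e)-\log\bar L(\beta)\le C(1+\|\beta\|^2).$$

Put $\lambda(t)=\bar L(\beta(t))$. Then $\dot\lambda=-\nabla\bar L^TH^{-1}\nabla\bar L\le0$. So $\beta(t)$ stays bounded, and the solution is global. Differentiating again with (3.2) gives
$$\ddot\lambda=3\,\dot\beta^T\nabla^2\bar L\,\dot\beta.$$
Since $|\sinh|\le\cosh$, the Cauchy–Schwarz inequality yields
$$\dot\lambda^2=(\dot\beta^T\nabla\bar L)^2\le\lambda\,\dot\beta^T\nabla^2\bar L\,\dot\beta.$$
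Thus $\lambda\ddot\lambda\ge3\dot\lambda^2$, which says that $\lambda^{-2}$ is concave. It lies below its tangent at zero, so
$$\lambda(t)^{-2}\le\lambda(0)^{-2}+\frac{2t\,\|\nabla\log\bar L(\beta(0))\|^2}{\lambda_{\min}(H(0))\,\lambda(0)}.$$
The bounds above complete the proof. ∎

**Proof of Theorem 3.** Fix $\beta^*$. Let $D$ be large, and put $\eta=D^{-3}$ and $h_j=D^{5j-5p-9}$. We construct a profile for each $a\in[-1,1]^p$. In Steps 1–3, constants do not depend on $D$ or $a$.

*Step 1: the start of the stream.* Let $F$ be the law of $Z$, and put $P=P_X\otimes F$ and $r=z-\beta^Tx$. To *feed* a measure $\omega$, which may depend on the current $\beta$, means to take $q=(d\omega/dP)/\cosh r$. Then $q\le d\omega/dP$, and (3.2) becomes
$$\dot H=\int xx^Td\omega,\qquad H\dot\beta=g:=\int x\tanh r\,d\omega.\tag{A.8}$$

Let $\omega_0$ be the restriction of $P$ to $\{\|x\|\le C\}$, with $C$ large enough that $\int xx^Td\omega_0\succ0$. Let $\omega_j=\pi_j\otimes F$. Since $Z$ is non-degenerate, $\inf_m\mathbb E\tanh^2(Z-m)>0$. By Lemma 3(c), there is $c_0>0$ such that $\int S^2\tanh^2r\,d\omega_j\ge c_0\eta^2$ for all $\beta$.

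Begin with $q=1$ on $[0,h_1]$, which gives $\beta=0$ and $H=h_1\nabla^2L(0)$. Then perform rounds $j=1,\dots,p$. With $h=h_j$ and $S=v_j^Tx$, round $j$ has three phases:

1. Feed $\omega_0$ for time $h$.
2. Feed $\omega_j$ for time $hD^5$.
3. Feed $(1+\theta\eta^{-1}S\tanh r)\,\omega_j$ for time $hD^4$, where $\theta=c_0a_j\eta^2\big/\int S^2\tanh^2r\,d\omega_j$.

We have $|\theta|\le1$. All these measures are therefore nonnegative, have mass at most 2, and involve bounded covariates. The right sides of (A.8) are bounded and smooth in $(\beta,a)$, and $H$ is nondecreasing. So the solution exists and is continuous in $a$, and substituting it defines $q$ as a function of $(t,\xi)$.

The rounds end at a time $\tau\le CD^{-4}$. By Lemma 3(a),
$$u_a(\xi):=\int_0^\tau q(t,\xi)\,dt\le C\eta^{-1}\tau\le C/D.\tag{A.9}$$
The function $u_a(\xi)$ is continuous in $a$ for each $\xi$.

*Step 2: the effect of one round.* Suppose that at the start of round $j$,
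$$cD^{-5}hI\preceq H\preceq ChI,\qquad\|\beta\|\le CD.\tag{A.10}$$
This holds for $j=1$. Below, $s$ is the time elapsed in the current phase.

In phase 1, $\|\dot\beta\|\le C/(D^{-5}h+s)$, so $\beta$ moves by $O(\log D)$. Afterwards $chI\preceq H\preceq ChI$.

For phases 2 and 3, use the coordinates $(w,S)$, and write $\beta^Tx=\alpha^Tw+\sigma S$. Increasing $\sigma$ by one with $\alpha$ fixed adds $v_j$ to $\beta$. Block inversion in (A.8) gives
$$\dot\sigma=\frac{g_S-H_{Sw}H_{ww}^{-1}g_w}{H_{SS}-H_{Sw}H_{ww}^{-1}H_{wS}},\qquad\dot\alpha=H_{ww}^{-1}(g_w-H_{wS}\dot\sigma).$$
The denominator is at least $\lambda_{\min}(H)\ge ch$, and $\|g_w\|\le C$. By symmetry, $\int S\tanh(z-\alpha^Tw)\,d\omega_j=0$. As $\tanh$ is 1-Lipschitz,
$$\Big|\int S\tanh r\,d\omega_j\Big|\le\eta^2|\sigma|.\tag{A.11}$$

In phase 2, symmetry keeps $H_{wS}$ constant, so $\|H_{wS}\|\le Ch$. Also $\|H_{ww}^{-1}\|\le C/(h+s)$. Hence
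$$|\dot\sigma|\le\frac{CD^{-6}|\sigma|}h+\frac C{h+s},\qquad\|\dot\alpha\|\le\frac C{h+s}+C|\dot\sigma|.$$
The phase lasts $hD^5$. Gronwall's inequality gives $|\sigma|\le CD$, and integration then shows that $\sigma$ and $\alpha$ move by $O(\log D)$.

For phase 3, let $h^*\in[ch,Ch]$ be the value of $H_{SS}$ at the end of phase 1. Throughout phase 3,
$$\|H_{ww}^{-1}\|\le\frac C{hD^5},\qquad\|H_{wS}\|\le Ch+C\eta hD^4\le ChD,\qquad H_{SS}=h^*+O(h/D).$$
By (A.11) and the choice of $\theta$, we have $g_S=c_0a_j\eta+O(\eta^2|\sigma|)$. Therefore
$$\dot\sigma=\frac{c_0a_jD^{-3}+O(D^{-6}|\sigma|+D^{-4})}{h^*+O(h/D)},\qquad\|\dot\alpha\|\le\frac C{hD^5}+CD^{-4}|\dot\sigma|.$$
The phase lasts $hD^4$, and again $|\sigma|\le CD$. So $\sigma$ moves by $c_0(h/h^*)a_jD+O(1)$, and $\alpha$ moves by $O(1/D)$.

At the end of the round, $chI\preceq H\preceq ChD^5I$. Since $h_{j+1}=h_jD^5$, (A.10) holds for the next round. After all $p$ rounds,
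$$\beta(\tau)=D\sum_{j=1}^p\kappa_j(a)a_jv_j+O(\log D),\qquad H(\tau)\succeq cD^{-5p-4}I,\tag{A.12}$$
where $c\le\kappa_j(a)\le C$.

*Step 3: the rest of the stream.* On $(\tau,\tau+1]$, take $q=1-u_a(\xi)$. For large $D$, (A.9) shows that this lies in $[1/2,1]$, and it completes $q$ to a profile. Let $\bar L_a=\mathbb E\{(1-u_a)\ell\}$, and put $\Phi_t(a)=\beta(\tau+t)$ for $0\le t\le1$. By Lemma 4, $\Phi_t(a)$ exists. By dominated convergence and continuous dependence for differential equations, it is continuous in $(t,a)$.

On the boundary of the cube $[-1,1]^p$, (A.12) gives $cD\le\|\Phi_0(a)\|\le CD$. Lemma 4 then gives
$$\bar L_a(\Phi_t(a))^{-2}\le CD^{5p+8}e^{-cD}.$$
On the other hand, $\bar L_a(\beta^*)^{-2}\ge L(\beta^*)^{-2}>0$. For large $D$, it follows that $\Phi_t(a)\ne\beta^*$ for all boundary points $a$ and all $t\in[0,1]$.

*Step 4: hitting the target.* Let $|a_j|=1$. By (A.12), for large $D$ the $j$th coordinate of $\Phi_0(a)-\beta^*$ in the basis $v_1,\dots,v_p$ has the sign of $a_j$. The straight-line homotopy from $\Phi_0-\beta^*$ to the map $a\mapsto\sum_ja_jv_j$ therefore has no zero on the boundary. Hence $\Phi_0-\beta^*$ has Brouwer degree $\pm1$ on the cube.

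By Step 3 and homotopy invariance, $\Phi_1-\beta^*$ has the same degree. So $\Phi_1(a)=\beta^*$ for some $a$. For this profile, Lemma 2 gives $\tilde\beta_B\to\beta^*$ in probability. It also gives, for some $R$ and with probability tending to one,
$$\|\tilde V_B\|=O\Big(N^{-2}\sum_iM_{R,i}^2\Big).$$
The right side tends to zero because $M_R$ is integrable.

*Step 5: moving only $o_p(N)$ observations.* Call an observation *moved* if it arrives by time $\tau$. By (A.9), the moved fraction is at most $C/D+o_p(1)$. Given the indices, values and times of the moved observations, the others are i.i.d. and are placed in an independent uniformly random order. Keeping them in their original order thus leaves the law of the stream unchanged.

For each large integer $D$ there is consequently an $N(D)$ with the following property. For $N\ge N(D)$, with probability at least $1-1/D$, at most $2CN/D$ observations are moved and
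$$\|\tilde\beta_B-\beta^*\|+\|\tilde V_B\|\le1/D.$$
Letting $D$ tend to infinity slowly enough that $N\ge N(D)$ completes the proof. ∎
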